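# Differentially Private Aggregation in the Shuffle Model: Below-Laplace Error with Optimal Message Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Kumar, Manurangsi, Pagh and Sinha showed that $n$ users in the shuffle model can sum real numbers almost as accurately as the central Laplace mechanism while sending $1+o(1)$ messages each. We determine the $o(1)$ term. For every fixed $\varepsilon$, we give an $(\varepsilon,\delta)$-differentially private protocol with $1+O(\log(1/\delta)/\sqrt n)$ expected messages per user, whose error is strictly smaller than that of the Laplace mechanism with the same $\varepsilon$. We also prove that this overhead is optimal among protocols with constant error.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a computation reveals about any one participant. One of its most basic tasks is *real summation*: user $i\in[n]$ holds $x_i\in[0,1]$, and an analyzer must estimate $\sum_i x_i$. A trusted curator can use the Laplace mechanism, whose mean squared error (MSE) is $2/\varepsilon^2$. The *shuffle model* (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) replaces the curator by an anonymous channel, where a principal cost is the number of messages.

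With exactly one message per user, the best MSE is $\tilde\Theta_\varepsilon(n^{1/3})$ (Balle et al., 2019). Ghazi et al. (2021), henceforth GKMPS, showed that slightly more than one message is enough for constant error. Call the expected number of messages per user, minus one, the *overhead*. For $\varepsilon\le O(1)$ and $\zeta\in(0,1/2)$, their main theorem gives MSE at most $2/((1-\zeta)\varepsilon)^2$, and its proof bounds the overhead by

$$O\left(\frac{\log^2(n/\zeta)\,\log(n/(\zeta\delta))}{\zeta^{3/2}\sqrt n}\right).$$

We remove every factor of $\log n$, reduce $\zeta^{-3/2}$ to $\zeta^{-1/2}\log(1/\zeta)$ in the leading term, and allow $\zeta=0$. Throughout, let

$$\rho:=\zeta+\varepsilon^2,\qquad \Lambda:=\log(2+1/\rho).$$

**Theorem 1.** *Let $0<\varepsilon\le O(1)$, $\zeta\in[0,1/2)$ and $\delta\in(0,1/2)$. Real summation has an $(\varepsilon,\delta)$-DP shuffle protocol with MSE strictly below $2/((1-\zeta)\varepsilon)^2$ and overhead*

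$$O\left(\left(\frac{\Lambda}{\sqrt{\rho n}}+\frac1{\varepsilon\rho^4 n}\right)\log\frac1\delta\right).$$

*Its messages have $\frac12\log(n+\rho^{-3})+O(1)$ bits.*

The corresponding lower bound makes no assumption on the message length, the form of the analyzer, or its bias.

**Theorem 2.** *Let $0<\varepsilon\le O(1)$, $\zeta\in[0,1/2)$ and $\delta>0$. Suppose that $\delta+n^{-1/2}\le c\varepsilon^7$ for a small enough constant $c>0$. Every $(\varepsilon,\delta)$-DP shuffle protocol for real summation with MSE at most $2/((1-\zeta)\varepsilon)^2$ has overhead*

$$\Omega\left(\min\left\{1,\ \frac{\log(1/\delta)}{\sqrt{\rho\Lambda n}}\right\}\right).$$

Thus, when the overhead is below one, the two bounds agree up to a constant for fixed $\varepsilon$ and $\zeta$. Their leading terms agree up to $O(\Lambda^{3/2})$ uniformly in these parameters.

Behind Theorem 1 is a protocol for *$\Delta$-summation*, where the inputs lie in $\{0,\dots,\Delta\}$.

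**Theorem 3.** *Let $\varepsilon,\zeta,\delta$ be as in Theorem 1, and let $\Delta\ge C\rho^{-3/2}$ for a large enough constant $C$. Then $\Delta$-summation has an $(\varepsilon,\delta)$-DP shuffle protocol whose MSE is below that of the Discrete Laplace mechanism with parameter $(1-\zeta)\varepsilon/\Delta$. Its overhead is $O\big((\Delta\Lambda+\rho^{-4})\log(1/\delta)/(\varepsilon n)\big)$, and its messages have $\lceil\log\Delta\rceil+1$ bits.*

Our proofs have three further consequences. The first extends the tight bound to larger errors.

**Corollary 4.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $2^{-\sqrt n}\le\delta\le c_\varepsilon$ and $2/\varepsilon^2\le V\le c_\varepsilon(n\log^2(1/\delta))^{1/3}$, then the optimal overhead for $(\varepsilon,\delta)$-DP real summation with MSE at most $V$ is $\Theta_\varepsilon(\log(1/\delta)/\sqrt{nV})$.*

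For large $\varepsilon$, the staircase mechanism has MSE $\Theta(e^{-2\varepsilon/3})$ (Geng and Viswanath, 2016), and GKMPS asked for a comparable shuffle protocol. Harrison and Manurangsi (2025) gave one that uses several messages per user. Using their noise in our protocol makes the overhead vanish.

**Corollary 5.** *For all $\varepsilon\ge2$, $\delta\in(0,1/2)$ and $n\ge e^{2\varepsilon/3}$, real summation has an $(\varepsilon,\delta)$-DP shuffle protocol with MSE $O(e^{-2\varepsilon/3})$ and overhead $O(e^{\varepsilon/3}\log(1/\delta)/\sqrt n)$. The constants are absolute.*

Finally, GKMPS sum $1$-sparse vectors with overhead $\tilde O_{\zeta,\varepsilon}(d\log(1/\delta)/\sqrt n)$. Our protocol, together with coarser rounding, improves this as follows.

**Corollary 6.** *Fix $\varepsilon>0$, and let $d\le n$ and $\delta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP shuffle protocol for summing $1$-sparse vectors in $[0,1]^d$ with overhead $O_\varepsilon(\sqrt{d/n}\,\log(1/\delta))$. Its expected squared $\ell_2$ error is below that of the Laplace mechanism with parameter $\varepsilon/2$.*

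### 1.1 Technical Overview

We build on the framework of GKMPS. Users send their inputs together with shares of an infinitely divisible *central noise*. They also send *noise atoms*, which are multisets of messages that sum to zero and hide the individual message counts. Privacy is proved by an integer change of basis.

**Atoms of Constant Depth.** The atoms of GKMPS halve an input repeatedly, so the privacy budget is divided among $\log\Delta$ scales. Our atoms link an input to just three digits, and each digit has its own central noise. The input itself remains a single message. After the change of basis, one user affects at most eleven independent blocks.

**Reusing Unspent Privacy.** The central noise needs the full privacy budget only when an input moves from one end of its range to the other. We give the unspent part to the atoms that hide the two input values. Values far from the endpoints then need few atoms, and a factor $1/\zeta$ turns into a harmonic sum.

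**Asymmetric Central Noise.** Discrete Laplace noise is a difference of two geometric variables. We reweight one of them periodically. This lowers the variance while keeping the privacy parameter, infinite divisibility, and a constant fraction of the unspent budget.

**The Lower Bound.** Constant error forces about $\sqrt n$ inputs to have nearly disjoint output distributions. If most outputs are single messages, each such input has its own set of messages. Users holding $0$ must put $\Omega(\log(1/\delta)/\varepsilon)$ messages into most of these sets, and accuracy prevents them from doing so with single-message outputs. A Fourier argument gives the finer dependence on $\zeta$.

### 1.2 Related Work

**Summation in the Shuffle Model.** GKMPS is the closest work. It extends the binary protocol of Ghazi et al. (2020a), from which negative binomial flooding comes. To our knowledge, its overhead was the best known; for example, Dong et al. (2024) use it as the basis of their instance-adaptive protocols. Split-and-mix protocols reach central-order error with at least three messages per user (Ishai et al., 2006; Ghazi et al., 2020b; Balle et al., 2020). Bitansky et al. (2025) prove a general feasibility theorem that does not aim at small overhead. Protecting digits separately appears in Balle et al. (2020), where each digit costs a message.

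**Improving on Laplace Noise.** Periodic reweighting is the idea behind the staircase mechanism. Pagh and Stausholm (2022) and Harrison and Manurangsi (2025) give infinitely divisible noise that improves on Laplace noise for large $\varepsilon$. The latter also combine coarse noise with fine noise, as we do. Our noise gains only a small additive constant, but it does so for every $\varepsilon$.

**Lower Bounds.** Our use of posterior variance under independent inputs follows the single-message bound of Balle et al. (2019). Ghazi et al. (2020a) prove a single-message bound for binary inputs. The message lower bound of Ghazi et al. (2020b) concerns secure summation rather than DP. The proof of our Lemma 16 can be seen as a stability version of the optimality of Discrete Laplace noise (Ghosh et al., 2012).

### 1.3 Organization

Section 2 fixes notation. Section 3 describes the protocol, Section 4 proves Theorem 3, and Section 5 proves Theorem 2. Section 6 lists open questions. The Supplementary Material (SM) contains the remaining proofs, including those of Theorem 1 and the corollaries.

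## 2 Preliminaries and Notation

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The condition $\varepsilon\le O(1)$ means $\varepsilon\le\bar\varepsilon$ for an arbitrary fixed $\bar\varepsilon$. Under this condition, constants may depend on $\bar\varepsilon$ and on nothing else.

**Probability.** A distribution $P$ on $\mathbb Z_{\ge0}$ is *infinitely divisible* if, for each $n$, it is the $n$-fold convolution of some distribution $P_{/n}$ on $\mathbb Z_{\ge0}$. Examples are compound Poisson distributions and the negative binomial $\mathrm{NB}(r,p)$, which has mass $\binom{k+r-1}{k}(1-p)^rp^k$ at $k$.

The geometric distribution $\mathrm{Geo}(t):=\mathrm{NB}(1,e^{-t})$ has mean at most $1/t$ and variance
$$g(t):=\frac1{4\sinh^2(t/2)}\le \frac1{t^2}.$$
The difference of two independent copies has the Discrete Laplace distribution $\mathrm{DLap}(t)$.

Let $\psi(t):=t^{-2}-g(t)$, extended continuously by $\psi(0)=1/12$. For $x>0$,
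$$4\psi'(2x)=\frac{\cosh x}{\sinh^3x}-\frac1{x^3}<0,$$
by Lazarević's inequality $\cosh x<(\sinh x/x)^3$ (see Mitrinović, 1970). Hence

$$2g(t)\ge \frac2{t^2}-\frac16,\qquad \chi:=\min_{0\le t\le\bar\varepsilon}\big(\psi(t)-\psi(t+\tfrac12)\big)>0. \tag{1}$$

**Differential Privacy.** Write $X\preceq_{\varepsilon,\delta}X'$ if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$. The same inequality then holds for expectations of $[0,1]$-valued functions. The relation is preserved by post-processing, and both parameters add over independent coordinates (basic composition).

**Definition 7.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\mathcal M(\mathbf x)\preceq_{\varepsilon,\delta}\mathcal M(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one user's input.

**Shuffle DP Model.** We use the model of GKMPS. All users run the same randomizer with independent private coins. On input $x$, it outputs a finite multiset of messages from a countable alphabet, and we denote the law of this multiset by $R_x$. The analyzer sees the union of the $n$ multisets, and this union must be DP. Both the MSE and the overhead are worst-case over inputs.

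## 3 Generic Protocol Description

Fix a positive integer $B\le\sqrt\Delta$ and let $K=\lfloor\Delta/B^2\rfloor$. Write each $y\in\{0,\dots,\Delta\}$ as

$$y=d_0(y)B^2+d_1(y)B+d_2(y),\qquad 0\le d_0(y)\le K,\quad 0\le d_1(y),d_2(y)<B.$$

Put $(w_0,w_1,w_2)=(B^2,B,1)$ and $(H_0,H_1,H_2)=(K,B,B)$. For $y\in[\Delta]$, $j\in\{0,1,2\}$ and $d\in[H_j]$, the alphabet contains:

- **Input messages** $\mathsf I(y)$, of value $y$.
- **Digit messages** $\mathsf D(j,d)$, of value $-dw_j$.
- **Unit messages** $\mathsf U(j,+)$ and $\mathsf U(j,-)$, of values $w_j$ and $-w_j$.

The symbols $\mathsf I(0)$ and $\mathsf D(j,0)$ stand for no message. There are three kinds of noise atoms, each of total value zero:

$$\begin{aligned}
\mathbf a_y&=\{\mathsf I(y),\ \mathsf D(0,d_0(y)),\ \mathsf D(1,d_1(y)),\ \mathsf D(2,d_2(y))\},\\
\mathbf b_{j,d}&=\{\mathsf D(j,d),\ d\text{ copies of }\mathsf U(j,+)\},\\
\mathbf c_j&=\{\mathsf U(j,+),\ \mathsf U(j,-)\}.
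\end{aligned}$$

The remaining parameters are infinitely divisible distributions: $P_j^+$ and $P_j^-$ for the central noise of digit $j$, and $\mathcal D^{\mathbf s}$ for each atom $\mathbf s$.

> **Algorithm 1: Randomizer, on input $y$**
> 1. Send $\mathsf I(y)$.
> 2. For each $j$ and each sign, draw $z\sim(P_j^\pm)_{/n}$ and send $z$ copies of $\mathsf U(j,\pm)$.
> 3. For each atom $\mathbf s$, draw $z\sim\mathcal D^{\mathbf s}_{/n}$ and send $z$ copies of $\mathbf s$.

Let $Z_j^\pm\sim P_j^\pm$ be the totals, over all users, of the draws in Step 2. Let $a_y,b_{j,d},c_j$ be the totals in Step 3. All these totals are independent.

> **Algorithm 2: Analyzer**
>
> Return the total value of the received messages minus $\sum_jw_j\,\mathbb E[Z_j^+-Z_j^-]$.

### 3.1 Error and Communication Complexity

The atoms cancel in the estimate, which gives the first observation. Counting messages gives the second.

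**Observation 8.** *The estimate is unbiased and has MSE $\sum_jw_j^2\operatorname{Var}(Z_j^+-Z_j^-)$.*

**Observation 9.** *The alphabet has $\Delta+K+2B+6$ elements. The expected number of noise messages, summed over all users, is at most*

$$4\sum_y\mathbb E a_y+\sum_{j,d}(d+1)\,\mathbb E b_{j,d}+\sum_j\mathbb E[2c_j+Z_j^++Z_j^-].$$

*The overhead is at most $1/n$ times this quantity.*

## 4 Parameter Selection and Privacy Proof

### 4.1 Negative Binomial Mechanism

Let $\beta=\delta/11$. For $\alpha\in(0,1]$ and a positive integer $H$, define

$$\mathcal F(\alpha,H):=\mathrm{NB}\Big(r,\frac{\mu}{1+\mu}\Big),\qquad r=2\log(1/\beta),\quad \mu=8H/\alpha.$$

Its mean is $r\mu=O(H\log(1/\delta)/\alpha)$. The next lemma is due to Ghazi et al. (2020a), up to constants. The SM includes a short proof.

**Lemma 10.** *If $N\sim\mathcal F(\alpha,H)$, then $N\preceq_{\alpha,\beta}N+\kappa$ for every integer $\kappa$ with $|\kappa|\le H$.*

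### 4.2 Generic Privacy Guarantee

We isolate the property needed from the central noise. The parameter $s\ge0$ below measures how much budget a short shift leaves unspent.

**Definition 11.** A pair $(P^+,P^-)$ is *$(H,\lambda,s)$-shiftable* if the following holds for every integer $\kappa$ with $|\kappa|\le H$. The pair $(Z^+,Z^-)\sim P^+\times P^-$ can be coupled with an integer pair $(\tilde Z^+,\tilde Z^-)$ so that

1. $\tilde Z^+-\tilde Z^-=Z^+-Z^-+\kappa$;
2. $|\tilde Z^--Z^-|\le H$;
3. the law of $(\tilde Z^+,\tilde Z^-)$ is pointwise at most $e^{\lambda-s(H-|\kappa|)}$ times $P^+\times P^-$.

There is a simple sufficient condition:

$$P(z-k)\le e^\lambda P(z)\ \text{ for all } z\in\mathbb Z,\ k\in[H]\quad\Longrightarrow\quad (P,P)\text{ is }(H,\lambda,0)\text{-shiftable}. \tag{2}$$

To see this, add $|\kappa|$ to $Z^+$ if $\kappa\ge0$, and to $Z^-$ otherwise.

The following lemma extends Lemma 9 of GKMPS, which treats geometric noise with $s=0$.

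**Lemma 12.** *Let $(P^+,P^-)$ be $(H,\lambda,s)$-shiftable, and let $Z^\pm\sim P^\pm$ and $N\sim\mathcal F(\alpha,H)$ be independent. For an integer $\kappa$ with $|\kappa|\le H$, put $\ell=\lambda-s(H-|\kappa|)$. Then*

$$(Z^+-Z^-+\kappa,\ Z^-+N)\ \preceq_{\ell+\alpha,\ \beta}\ (Z^+-Z^-,\ Z^-+N).$$

*Proof.* Take the coupling of Definition 11, independently of $N$. The left side equals $(\tilde Z^+-\tilde Z^-,Z^-+N)$. Condition on the four coupled variables, apply Lemma 10, and average. For every event $E$, this gives

$$\Pr[(\tilde Z^+-\tilde Z^-,Z^-+N)\in E]\le e^\alpha\Pr[(\tilde Z^+-\tilde Z^-,\tilde Z^-+N)\in E]+\beta.$$

By property 3, the last probability is at most $e^\ell\Pr[(Z^+-Z^-,Z^-+N)\in E]$. ∎

**Theorem 13.** *Let $\alpha\in(0,1]$, and let $(P_0^+,P_0^-)$ be a $(K,\lambda,s)$-shiftable pair of infinitely divisible distributions. Define*

$$m(y)=\min\{d_0(y),K-d_0(y)\},\qquad \alpha_y=\min\{1,\alpha+s\,m(y)\},$$

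*and choose*

$$P_1^\pm=P_2^\pm=\mathrm{Geo}(\alpha/B),\quad \mathcal D^{\mathbf a_y}=\mathcal F(\alpha_y,1),\quad \mathcal D^{\mathbf b_{j,d}}=\mathcal F(\alpha,1),\quad \mathcal D^{\mathbf c_j}=\mathcal F(\alpha,H_j).$$

*Then the protocol is $(\lambda+13\alpha,\delta)$-DP. Its MSE is at most*

$$\frac{\Delta^2}{K^2}\Big(\operatorname{Var}(Z_0^+-Z_0^-)+\frac4{\alpha^2}\Big), \tag{3}$$

*and its expected total number of noise messages is at most*

$$O\Big(\Big(\sum_{y\in[\Delta]}\frac1{\alpha_y}+\frac{K^2+B^2}\alpha\Big)\log\frac1\delta\Big)+\mathbb E[Z_0^++Z_0^-]. \tag{4}$$

*Proof.* The two low digits contribute at most $(B^2+1)\cdot2B^2/\alpha^2\le4B^4/\alpha^2$ to the MSE, and $B^2\le\Delta/K$. So (3) follows from Observation 8. Observation 9 gives (4).

For privacy, let $h_y$ count the users with input $y$, and let $h_{j,d}$ count those whose $j$th digit is $d$. The analyzer sees the following counts of input, digit and unit messages:

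$$\begin{aligned}
u_y&=h_y+a_y, & u_{j,d}&=b_{j,d}+\sum_{y:\,d_j(y)=d}a_y,\\
u_{j,+}&=Z_j^++c_j+\sum_d d\,b_{j,d}, & u_{j,-}&=Z_j^-+c_j.
\end{aligned}$$

Make the triangular change of variables

$$\begin{aligned}
\tilde u_{j,d}&:=u_{j,d}-\sum_{y:\,d_j(y)=d}u_y=b_{j,d}-h_{j,d},\\
\tilde u_j&:=u_{j,+}-u_{j,-}-\sum_d d\,\tilde u_{j,d}=\sum_d d\,h_{j,d}+Z_j^+-Z_j^-.
\end{aligned}$$

The view can be recovered from the blocks $u_y$, $\tilde u_{j,d}$ and $(\tilde u_j,u_{j,-})$. These blocks involve disjoint sets of noise variables, so they are independent.

Suppose that one input changes from $y$ to $y'$. The table lists the blocks whose law can change, with their costs from Lemmas 10 and 12. The last row uses (2).

| Blocks | Number affected | Bound on total privacy cost |
|---|---|---|
| input counts | at most 2 | $2\alpha+s(m(y)+m(y'))$ |
| $\tilde u_{j,d}$ | at most 6 | $6\alpha$ |
| $(\tilde u_0,u_{0,-})$ | 1 | $\alpha+\lambda-s(K-\lvert d_0(y)-d_0(y')\rvert)$ |
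| $(\tilde u_j,u_{j,-})$ for $j=1,2$ | 2 | $4\alpha$ |

If $d_0(y)\le d_0(y')$, then $m(y)+m(y')\le d_0(y)+K-d_0(y')$, and the other case is symmetric. So the terms involving $s$ sum to at most zero, and the total is at most $\lambda+13\alpha$. Each of the at most eleven blocks contributes $\beta=\delta/11$ to the additive parameter. Basic composition completes the proof. ∎

### 4.3 Central Noise Below the Laplace Variance

For the leading digit, let $q=e^{-\lambda/K}$ and define, for $k\ge0$,

$$P^+(k)\propto q^k,\qquad P^-(k)\propto q^k\omega(k),\qquad \omega(k):=\exp\Big(-\frac{k\bmod K}{2K}\Big).$$

**Lemma 14.** *Let $0<\lambda\le\bar\varepsilon$ and $K\ge20\lambda$. Then $P^+$ and $P^-$ are infinitely divisible and have means at most $K/\lambda+K$. The pair is $(K,\lambda,\lambda/(8K))$-shiftable, and independent $Z^\pm\sim P^\pm$ satisfy*

$$\operatorname{Var}(Z^+-Z^-)\le K^2(2/\lambda^2-\chi).$$

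The proof is in the SM. The main point is that the mass function of $Z^+-Z^-$ decreases strictly on each side of zero, and loses a factor of exactly $e^\lambda$ over any $K$ consecutive steps on one side.

### 4.4 Specific Parameter Selection: Proof of Theorem 3

Take $\gamma=c\rho$, where the constant $c$ is small enough that

$$\gamma\le1/5,\qquad \gamma\varepsilon\le1,\qquad 8\gamma<4\zeta+\chi\varepsilon^2.$$

The last condition gives

$$\frac{2+8\gamma}{\varepsilon^2}-\chi<\frac{2+4\zeta}{\varepsilon^2}\le\frac2{(1-\zeta)^2\varepsilon^2}. \tag{5}$$

Let $K_0=\lceil26\gamma^{-3/2}\rceil$. The argument below applies to every $\Delta\ge4K_0$, which determines the constant $C$ in the theorem. Set

$$B=\lfloor\sqrt{\Delta/K_0}\rfloor,\qquad\lambda=(1-\gamma)\varepsilon,\qquad\alpha=\gamma\varepsilon/13.$$

Then $B\ge2$, $K_0\le K\le4K_0$, and $K\ge26/\gamma\ge20\lambda$. Apply Theorem 13 to the pair from Lemma 14. The resulting protocol is $(\varepsilon,\delta)$-DP.

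**Error.** We have $2/(1-\gamma)^2\le2+6\gamma$ and $4/(K\alpha)^2\le\gamma/\varepsilon^2$. By (3),

$$\mathrm{MSE}\le\Delta^2\Big(\frac{2+7\gamma}{\varepsilon^2}-\chi\Big). \tag{6}$$

Since $\Delta^2\gamma/\varepsilon^2\ge1$, inequalities (5) and (1) show that this is below the variance of $\mathrm{DLap}((1-\zeta)\varepsilon/\Delta)$.

**Communication.** At most $2B^2$ inputs share any one value of $m(y)$. With $s=\lambda/(8K)$, we get

$$\sum_y\frac1{\alpha_y}\le\Delta+2B^2\sum_{m=0}^K\frac1{\alpha+sm}\le\Delta+\frac{2B^2}\alpha+\frac{2B^2}s\ln\Big(1+\frac{sK}\alpha\Big).$$

Here $B^2/\alpha\le\Delta/\varepsilon$, $B^2/s\le8\Delta/\lambda$ and $sK/\alpha\le2/\gamma$. Also $K^2/\alpha=O(\gamma^{-4}/\varepsilon)$, and $\mathbb E Z_0^\pm=O(K/\varepsilon)$. So (4) is

$$O\big((\Delta\Lambda+\rho^{-4})\log(1/\delta)/\varepsilon\big). \tag{7}$$

Finally, $K\le\Delta/4$ and $2B\le B^2\le\Delta/26$, so the alphabet has at most $2\Delta$ elements. ∎

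## 5 Lower Bound on the Overhead

Fix an $(\varepsilon,\delta)$-DP protocol for real summation with $\varepsilon\le\bar\varepsilon$, MSE at most $V$, and overhead at most $M/n$, where $M\ge0$.

### 5.1 Accuracy Limits Overlap

For distributions $P,Q$ on multisets, let $\operatorname{ov}(P,Q)=\sum_Y\min\{P(Y),Q(Y)\}$. For a distribution $\pi$ on inputs, let $R_\pi=\mathbb E_{x\sim\pi}R_x$.

**Lemma 15.** *If $\pi$ and $\pi'$ have finite supports at distance at least $\tau$ from each other, then $\operatorname{ov}(R_\pi,R_{\pi'})\le4V/(n\tau^2)$.*

*Proof.* Draw the inputs $X_i$ independently from $(\pi+\pi')/2$, and let $Y_i$ be the users' outputs. Given all the $Y_i$, the inputs are independent of each other and of the estimate. Hence $V\ge n\,\mathbb E\operatorname{Var}(X_1\mid Y_1)$.

Consider a multiset $Y$, and put $a=R_\pi(Y)$ and $b=R_{\pi'}(Y)$. It occurs with probability $(a+b)/2$, and the conditional variance given $Y$ is at least $\tau^2ab/(a+b)^2$. Its contribution to the expectation is thus at least $\tau^2\min\{a,b\}/4$. Summing over $Y$ proves the lemma. ∎

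Call $W>0$ an *overlap bound* if $\operatorname{ov}(R_x,R_{x'})\le W/(n(x-x')^2)$ for all $x\ne x'$. By Lemma 15, $4V$ is an overlap bound. When the error is close to the Laplace error, the SM proves a better one.

**Lemma 16.** *If the MSE is at most $2/((1-\zeta)\varepsilon)^2$ and $\delta+n^{-1/2}\le\varepsilon\rho^3$, then there is an overlap bound $W=O(\rho\Lambda/\varepsilon^2)$.*

### 5.2 Small Overlap Forces Extra Messages

**Theorem 17.** *If $W\le4V$ is an overlap bound and $0<\delta\le(1-e^{-\varepsilon})^2$, then*

$$M+V=\Omega\left(\min\left\{n,\ \sqrt{\frac nW}\cdot\frac{\log(1/\delta)}\varepsilon\right\}\right).$$

*Proof.* Let $\theta=e^{-4\bar\varepsilon}/12$. We may assume $M+V\le\theta n/600$, since otherwise we are done. By Lemma 15, $\min\{R_0(\emptyset),R_1(\emptyset)\}\le4V/n$. Reflecting the inputs by $x\mapsto1-x$ if necessary, we may assume $R_0(\emptyset)\le4V/n$. For every input $x$,

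$$\mathbb E_{Y\sim R_x}\max\{|Y|-1,0\}=\mathbb E_{Y\sim R_x}|Y|-1+R_x(\emptyset)\le M/n+R_x(\emptyset). \tag{8}$$

**Disjoint sets of messages.** Let $\tau=\sqrt{4W/(\theta n)}\le1/6$. Choose points $x_1,\dots,x_k\in[1/2,1]$ with spacing $\tau$, where $k\ge\max\{4,1/(2\tau)\}$. Assign each multiset $Y$ to one index $j$ that maximizes $R_{x_j}(Y)$. Under $R_{x_j}$, the probability that the output is assigned to another index is at most

$$\sum_{l\ne j}\operatorname{ov}(R_{x_j},R_{x_l})\le\frac{2W}{n\tau^2}\sum_{l\ge1}\frac1{l^2}\le\theta. \tag{9}$$

Let $\bar R$ be the average of the $R_{x_j}$, and let $\mathcal B=\{Y:R_0(Y)>\bar R(Y)\}$. Lemma 15 gives

$$\bar R(\mathcal B)+R_0(\mathcal B^c)=\operatorname{ov}(R_0,\bar R)\le16V/n. \tag{10}$$

Let $A_j$ be the set of messages $y$ such that the singleton $\{y\}$ is assigned to $j$ and is not in $\mathcal B$. These sets are disjoint.

**A sparsely covered set.** Let $\mu_j$ be the expected number of messages in $A_j$ when all $n$ users hold $0$. Singleton outputs contribute at most $16V$ to $\sum_j\mu_j$, by (10). Larger outputs satisfy $|Y|\le2(|Y|-1)$, so by (8) they contribute at most $2(M+4V)$. Hence $\sum_j\mu_j\le24(M+V)$.

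By Markov's inequality, each of the conditions

$$\mu_j\le96(M+V)/k,\qquad R_{x_j}(\mathcal B)\le64V/n \tag{11}$$

fails for at most $k/4$ indices. The empty multiset is assigned to just one index. Since $k\ge4$, we can fix a different index $j$ that satisfies (11).

By (9), $R_{x_j}(\emptyset)\le\theta$. By (8), an output of $R_{x_j}$ then has two or more messages with probability at most $M/n+\theta$. So it is a singleton from $A_j$ except with probability

$$\theta+(M/n+\theta)+64V/n\le3\theta.$$

**The privacy test.** Let $\#Y$ count the messages of $Y$ that lie in $A_j$, and put

$$a=\mathbb E_{Y\sim R_0}e^{-4\varepsilon\#Y},\qquad b=\mathbb E_{Y\sim R_{x_j}}e^{-4\varepsilon\#Y}.$$

By (11), $\mu_j\le n/4$. Jensen's inequality gives $a\ge e^{-4\varepsilon\mu_j/n}\ge e^{-\varepsilon}$. By the choice of $\theta$,

$$b\le e^{-4\varepsilon}\big(1+3\theta(e^{4\varepsilon}-1)\big)\le e^{-4\varepsilon}(1+\varepsilon)\le e^{-3\varepsilon}.$$

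Apply DP to the function $e^{-4\varepsilon\#(\cdot)}$ of the shuffled view, on the datasets $(0,\dots,0)$ and $(x_j,0,\dots,0)$. By independence of the users,

$$a^n\le e^\varepsilon a^{n-1}b+\delta\le e^{-\varepsilon}a^n+\delta.$$

Therefore $e^{-4\varepsilon\mu_j}\le a^n\le\delta/(1-e^{-\varepsilon})\le\sqrt\delta$, so $\mu_j\ge\ln(1/\delta)/(8\varepsilon)$. Combining this with (11) and $k\ge1/(2\tau)$ proves the theorem. ∎

*Proof of Theorem 2.* Take $V=8/\varepsilon^2$, and let $M/n$ be the maximum of the overhead and zero. For small $c$, the assumption $\delta+n^{-1/2}\le c\varepsilon^7$ implies the conditions on $\delta$ and $n$ in Lemma 16 and Theorem 17. Using the smaller of the two overlap bounds gives

$$M+V=\Omega\big(\min\{n,\ \sqrt{n/(\rho\Lambda)}\,\log(1/\delta)\}\big).$$

As $\rho\Lambda=O(1)$, the right side is $\Omega(\sqrt n)$. It exceeds $2V$ when $c$ is small, so the bound holds for $M$ alone. ∎

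## 6 Conclusions

For fixed $\varepsilon$, matching the Laplace mechanism in the shuffle model takes $1+\Theta(\log(1/\delta)/\sqrt n)$ expected messages per user, for large $n$ and small $\delta\ge2^{-\sqrt n}$. A factor $\Lambda^{3/2}$ remains between our bounds when $\varepsilon$ and $\zeta$ both tend to zero. We do not know whether the exact staircase error can be approached with vanishing overhead. Our lower bound also does not cover models with shared randomness or user-specific randomizers.

# Supplementary Material

## A Missing Proofs from Section 4

### A.1 Flooding: Proof of Lemma 10

Let $P$ be the mass function of $N$. For $k\ge1$,

$$\frac{P(k)}{P(k-1)}=\frac\mu{1+\mu}\Big(1+\frac{r-1}k\Big).$$

This ratio is always at least $e^{-\alpha/H}$, and it is at most $e^{\alpha/H}$ once $k\ge rH/\alpha$. Since $H\le rH/\alpha$, we get $P(k)\le e^\alpha P(k-\kappa)$ for all $k\ge2rH/\alpha=r\mu/4$.

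It remains to bound the probability of smaller values. For $x=1-1/\mu$, we have $\mathbb E x^N=(1+\mu(1-x))^{-r}=2^{-r}$ and $x^{-\mu}\le4$. Markov's inequality gives $\Pr[N\le r\mu/4]\le2^{-r}4^{r/4}=\beta$. ∎

### A.2 The Asymmetric Noise: Proof of Lemma 14

**Infinite divisibility.** The distribution $P^+$ is geometric. Put $\nu=e^{-(\lambda+1/2)/K}<q$. The generating function of $P^-$ is proportional to

$$\frac{1-\nu^Kx^K}{(1-\nu x)(1-q^Kx^K)}=\exp\Big(\sum_{m\ge1}\frac{\nu^mx^m}m+\sum_{m\ge1}\frac{(q^{Km}-\nu^{Km})x^{Km}}m\Big).$$

The coefficients in the exponent are nonnegative and summable, so $P^-$ is compound Poisson.

**Moments.** Write $Z^-=KG+U$ with $0\le U<K$. Then $G\sim\mathrm{Geo}(\lambda)$ is independent of $U$, and $\Pr[U=u]\propto\nu^u$. This gives the bound on the mean. Replacing $G$ by an independent $\mathrm{Geo}(\lambda+\frac12)$ variable produces a $\mathrm{Geo}((\lambda+\frac12)/K)$ variable. Hence

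$$\operatorname{Var}U=g\big((\lambda+\tfrac12)/K\big)-K^2g(\lambda+\tfrac12)\le K^2\psi(\lambda+\tfrac12).$$

It follows that

$$\frac{\operatorname{Var}(Z^+-Z^-)}{K^2}\le\frac1{\lambda^2}+g(\lambda)+\psi(\lambda+\tfrac12)=\frac2{\lambda^2}-\psi(\lambda)+\psi(\lambda+\tfrac12)\le\frac2{\lambda^2}-\chi.$$

**Likelihood ratios.** Let $f$ be the mass function of $Z^+-Z^-$. Then

$$f(z)\propto q^zQ(\max\{0,-z\}),\qquad Q(m):=\sum_{k\ge m}q^{2k}\omega(k).$$

Periodicity of $\omega$ gives $Q(m+K)=q^{2K}Q(m)$. So any $K$ consecutive steps away from zero, on either side, lower $\ln f$ by exactly $\lambda$.

Put $t=\lambda/K\le1/20$ and $s=t/8$. On the positive side, each step lowers $\ln f$ by $t$. On the negative side, use $e^{-1/2}\le\omega\le1$ and $1-q^2\ge1.9t$. For $m\ge0$,

$$\frac{f(-m-1)}{f(-m)}=\frac1q\Big(1-\frac{q^{2m}\omega(m)}{Q(m)}\Big)\le\exp\big(t-e^{-1/2}(1-q^2)\big)\le e^{-s}.$$

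Thus every step away from zero lowers $\ln f$ by at least $s$.

Extend a run of $k\le K$ outward steps to a run of $K$ steps. This shows that the original run lowers $\ln f$ by an amount in $[0,\ell(k)]$, where $\ell(k)=\lambda-s(K-k)$. If two points at distance $k$ lie on opposite sides of zero, then both values of $\ln f(0)-\ln f(\cdot)$ lie in $[0,\ell(k)]$, because $\ell$ is increasing. In all cases,

$$f(z-\kappa)\le e^{\ell(|\kappa|)}f(z)\qquad\text{for all } z \text{ and } |\kappa|\le K. \tag{12}$$

**The coupling.** Let $\pi_z$ be the law of $Z^-$ given $Z^+-Z^-=z$. It is the measure $q^{2k}\omega(k)$, restricted to $k\ge\max\{0,-z\}$ and normalized. Raising this threshold increases the law stochastically, and raising it by $K$ translates the law by exactly $K$. The thresholds of $\pi_z$ and $\pi_{z+\kappa}$ differ by at most $K$, so their corresponding quantiles differ by at most $K$.

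Given $Z^+-Z^-=z$, use the quantile coupling to obtain $\tilde Z^-\sim\pi_{z+\kappa}$, and set $\tilde Z^+=\tilde Z^-+z+\kappa$. Properties 1 and 2 of Definition 11 hold by construction. The new pair has mass $f(z-\kappa)\pi_z(k)$ at $(z+k,k)$, while the original pair has mass $f(z)\pi_z(k)$ there. So (12) gives property 3. ∎

## B Overlap Near the Laplace Error: Proof of Lemma 16

If $\rho$ is at least an absolute constant, the overlap bound $32/\varepsilon^2$ from Lemma 15 suffices. We may therefore assume that $\rho$ is small, and in particular that $\varepsilon<1$.

Fix $x\ne x'$. Give each user one of four types, independently and uniformly, with respective inputs $0,1,x,x'$. Let $X_1,\dots,X_n$ be the inputs, and let $T$ be the estimate minus their sum. We bound $\mathbb E\cos(\xi T)$ from both sides for $0<\xi\le1$. In this section, $i=\sqrt{-1}$.

**Step 1: Overlap damps the characteristic function.** Let $\upsilon=\operatorname{ov}(R_x,R_{x'})$. Conditioning on the individual outputs, as in Lemma 15, gives

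$$|\mathbb E e^{i\xi T}|\le\Big(\frac14\sum_Y\big|R_0(Y)+e^{i\xi}R_1(Y)+e^{i\xi x}R_x(Y)+e^{i\xi x'}R_{x'}(Y)\big|\Big)^n.$$

Combine the common mass of the last two terms, and apply the triangle inequality to the rest. The expression in parentheses is then at most $1-\frac\upsilon2\big(1-\cos\frac{\xi(x-x')}2\big)$. Hence

$$\mathbb E\cos(\xi T)\le\exp\big(-n\upsilon\xi^2(x-x')^2/24\big). \tag{13}$$

**Step 2: The error behaves like private additive noise.** We claim that, for measurable $F:\mathbb R\to[0,1]$ and $p=e^{-\varepsilon}$,

$$\mathbb E[F(T)-pF(T\pm1)]\ge-\delta-2n^{-1/2}\ge-2\varepsilon\rho^3. \tag{14}$$

Let $S$ count the users of a given type. By symmetry among the users, the expectation of $F(T)$ given that user 1 has this type equals $\mathbb E[F(T)\cdot4S/n]$. The variable $4S/n$ has mean $1$ and variance $3/n$. By Cauchy–Schwarz, conditioning on the type of user 1 therefore changes the expectation by at most $n^{-1/2}$. The same holds for $F(T\pm1)$.

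With the other inputs fixed, $T+X_1$ is a post-processing of the view. DP thus gives

$$\mathbb E[F(T+1)\mid\text{user 1 has type }1]\le e^\varepsilon\,\mathbb E[F(T)\mid\text{user 1 has type }0]+\delta.$$

It gives the same inequality for $F(T-1)$ with the two types exchanged. Removing the conditioning proves (14).

**Step 3: A dual certificate.** Randomized rounding increases a second moment by at most $1/4$. So we can fix $\vartheta\in[0,1)$ such that $N=\lfloor T+\vartheta\rfloor$ satisfies $\mathbb E N^2\le\mathbb E T^2+1/4$. Put $U=T-N\in[-1,1]$. Shifting $T$ by one shifts $N$ by one and leaves $U$ unchanged.

Let $\sigma^2=2g(\varepsilon)=2p/(1-p)^2$, which lies in $[1/\varepsilon^2,2/\varepsilon^2]$. Since $\mathbb E T^2\le(2+12\zeta)/\varepsilon^2$, inequality (1) gives

$$\mathbb E N^2-\sigma^2\le12\rho/\varepsilon^2. \tag{15}$$

Put $A=(1-pe^{i\xi})^{-1}$ and $\varphi=(1-p)^2|A|^2$. Then $\varphi$ is the characteristic function of $\mathrm{DLap}(\varepsilon)$ at $\xi$. From $|A|^{-2}=(1-p)^2+4p\sin^2(\xi/2)$ and $p\ge1/e$, we obtain

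$$|A|\le\frac2\xi,\qquad \frac1\varphi\le1+\frac{\xi^2}{\varepsilon^2},\qquad \operatorname{Re}A-\frac\varphi{1-p}=\frac{1-\varphi}2. \tag{16}$$

For $k\in\mathbb Z$ and $|u|\le1$, define

$$\Phi(k,u)=k^2-\sigma^2+\frac{\sigma^2}{14}\big(\cos(\xi(k+u))-\varphi\cos(\xi u)\big).$$

This function satisfies $\Phi(-k,-u)=\Phi(k,u)$ and $\sum_{k\in\mathbb Z}p^{|k|}\Phi(k,u)=0$. Define $\Gamma(k,u)=\sum_{j\ge0}p^j\Phi(k+j,u)$ for $k\ge1$, and $\Gamma(k,u)=0$ for $k\le0$. Then

$$\Phi(k,u)=\big[\Gamma(k,u)-p\Gamma(k+1,u)\big]+\big[\Gamma(-k,-u)-p\Gamma(-k+1,-u)\big]. \tag{17}$$

For $k\ne0$, this follows from the definition and the symmetry of $\Phi$. For $k=0$, it is the zero-sum identity above.

Summing the series gives, for $k\ge1$,

$$\Gamma(k,u)=\frac{k^2}{1-p}+\Big(k-\frac12\Big)\sigma^2+\frac{\sigma^2}{14}J,\qquad J=\operatorname{Re}\big(Ae^{i\xi(k+u)}\big)-\frac{\varphi\cos(\xi u)}{1-p}.$$

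By (16),

$$|J|\le|A|\xi(k+1)+\frac{1-\varphi}2+(1-p)|A|^2\frac{\xi^2}2\le2(k+1)+\frac12+2\le7k.$$

Therefore, for $k\ge1$,

$$0\le\Gamma(k,u)\le\frac{k^2}{1-p}+\frac32k\sigma^2. \tag{18}$$

**Step 4: Truncation.** Let $L=\lceil1/(\varepsilon\rho)\rceil$ and $\bar\Gamma(k,u)=\Gamma(\min\{k,L\},u)$. Let $\bar\Phi$ be the right side of (17) with $\bar\Gamma$ in place of $\Gamma$. By (18), $0\le\bar\Gamma\le O(L^2/\varepsilon)$. Applying (14) to each of the two brackets gives

$$\mathbb E\bar\Phi(N,U)\ge-O(\varepsilon\rho^3\cdot L^2/\varepsilon)=-O(\rho/\varepsilon^2).$$

For $|k|<L$, we have $\bar\Phi=\Phi$. For $|k|\ge L$, inequality (18) gives $\bar\Phi\le L^2+3L/\varepsilon$, while $\Phi\ge L^2-2\sigma^2$. In that case $\bar\Phi-\Phi\le O(L/\varepsilon)$. By (15), $\Pr[|N|\ge L]=O(1/(\varepsilon L)^2)$. Consequently,

$$\mathbb E\Phi(N,U)\ge-O(\rho/\varepsilon^2)-O\big(1/(\varepsilon^3L)\big)=-O(\rho/\varepsilon^2).$$

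Now substitute the definition of $\Phi$, and use (15) and $\cos(\xi U)\ge1/2$. For an absolute constant $C\ge1$ that does not depend on $\xi$, we get

$$\mathbb E\cos(\xi T)\ge\varphi/2-C\rho.$$

**Step 5: Choosing the frequency.** We may assume $\rho\le1/(8C)$. Take $\xi^2=\varepsilon^2/(8C\rho)$, which is less than $1$ because $\rho\ge\varepsilon^2$. By (16), $\varphi\ge4C\rho$, so $\mathbb E\cos(\xi T)\ge\rho$. Comparing with (13) yields

$$n\upsilon(x-x')^2\le192\,C\rho\ln(1/\rho)/\varepsilon^2,$$

which is the claimed overlap bound. ∎

## C From Integers to Real Numbers: Proof of Theorem 1

We use randomized rounding, as in Balle et al. (2020) and GKMPS. Each user rounds $\Delta x_i$ without bias to an adjacent integer. The users run the $\Delta$-summation protocol, and the analyzer divides its estimate by $\Delta$. Privacy follows by conditioning on the rounding coins. Each nonzero input adds at most $1/(4\Delta^2)$ to the MSE.

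With $\gamma$ and $K_0$ as in Section 4.4, take

$$\Delta=\max\big\{4K_0,\ \big\lceil\tfrac\varepsilon2\sqrt{n/\gamma}\big\rceil\big\}.$$

Rounding adds at most $\gamma/\varepsilon^2$ to the MSE, so (6) and (5) give the error bound. Dividing (7) by $n$ gives the overhead. Since $\varepsilon^2/\gamma=O(1)$, we have $\Delta=O(\sqrt{n+\rho^{-3}})$, which gives the message length. ∎

## D Proofs of the Corollaries

*Proof of Corollary 4.* Theorem 17 with $W=4V$ gives $M+V=\Omega_\varepsilon(\sqrt{n/V}\log(1/\delta))$, since this expression is $O_\varepsilon(n)$ in the stated range. The upper limit on $V$ is equivalent to $V\le c_\varepsilon^{3/2}\sqrt{n/V}\log(1/\delta)$. For small $c_\varepsilon$, the lower bound therefore holds for $M$ alone.

For the upper bound, take $\zeta=0$. If $V\le4/\varepsilon^2$, use Theorem 1. Otherwise, repeat its proof with $\Delta=\max\{4K_0,\lceil\sqrt{n/V}\rceil\}$, which is $O_\varepsilon(\sqrt{n/V})$ because $V\le n$. The MSE is at most $2/\varepsilon^2+V/4\le V$, and (7) gives the overhead. ∎

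*Proof of Corollary 5.* Theorem 13 places no upper bound on $\lambda$. Apply it with

$$\lambda=\varepsilon-1,\quad \alpha=1/13,\quad K=\lceil e^{\varepsilon/3}\rceil,\quad B=\lceil n^{1/4}\rceil,\quad \Delta=KB^2.$$

Let $P_0^+=P_0^-$ be the law of $\sum_{k=1}^KkG_k$, where the $G_k\sim\mathrm{Geo}(\lambda)$ are independent. This law is infinitely divisible. The difference of two copies is the multi-scale Discrete Laplace noise of Harrison and Manurangsi (2025). A shift by $k\in[K]$ is absorbed by increasing $G_k$ by one, so (2) shows that the pair is $(K,\lambda,0)$-shiftable. The protocol is therefore $(\varepsilon,\delta)$-DP.

We have $\operatorname{Var}(Z_0^+-Z_0^-)\le2K^3g(\lambda)=O(1)$. After rounding and rescaling, (3) gives MSE $O(K^{-2})+n/(4\Delta^2)=O(e^{-2\varepsilon/3})$. Since $K\le2\sqrt n$, the bound (4) is $O((\Delta+K^2)\log(1/\delta))=O(K\sqrt n\log(1/\delta))$. ∎

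*Proof of Corollary 6.* As in GKMPS, run one real summation per coordinate with parameters $(\varepsilon',\delta/2)$, where $\varepsilon'=\varepsilon/2$, and tag each message with its coordinate. Changing one input affects at most two coordinates, so the protocol is $(\varepsilon,\delta)$-DP.

Use the values of $\gamma$ and $K_0$ for $\varepsilon'$ and $\zeta=0$, and take

$$\Delta=\max\big\{4K_0,\ \big\lceil\tfrac{\varepsilon'}2\sqrt{n/(\gamma d)}\big\rceil\big\}=O_\varepsilon(\sqrt{n/d}).$$

At most $n$ entries are nonzero in total, so rounding adds at most $n/(4\Delta^2)\le d\gamma/\varepsilon'^2$ to the squared error. By (6) and (5), the expected squared $\ell_2$ error is below $2d/\varepsilon'^2$. Each user sends at most one input message. By (7), the expected total number of noise messages is $O_\varepsilon(d\Delta\log(1/\delta))=O_\varepsilon(\sqrt{nd}\,\log(1/\delta))$. ∎
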